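# Finite Termination of Robust Dual Dynamic Programming under Non-Rectangular Right-Hand Side Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust dual dynamic programming (RDDP) is known to solve multi-stage robust linear programs in finitely many iterations if the uncertainty set is a product of stage-wise polytopes. We extend this guarantee to right-hand side uncertainty from an *arbitrary* polytope, which may couple all time stages. As in the original result, the decisions are continuous and bounded, the costs and recourse matrices are deterministic, and the parameters of the technology matrices vary in stage-wise polytopes. Relatively complete recourse is not needed. The cost to-go functions are no longer convex in the history of the uncertain parameters, so our scheme detects invalid interpolations between histories and blocks them with hyperplanes. It returns an optimal policy or a proof of infeasibility after at most doubly exponentially many iterations. For an integer budget $\Gamma$ with nonnegative integer weights, imposed on totally unimodular stage-wise constraints, it needs at most $\Gamma+1$ lower cost to-go functions per stage. We also show that comparing the exact optimal value with a threshold is NEXP-complete, and that the optimal value can be irrational if the technology parameters are coupled across stages as well.

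*Key words:* robust optimization, multi-stage problems, dual dynamic programming, non-rectangular uncertainty sets

## 1. Introduction

This paper concerns the exact solution of the multi-stage robust linear program

$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sup_{\xi\in\Xi}\ \sum_{t=1}^T q_t^\top x_t(\xi^t) & \\
\text{subject to} & W_1x_1\ge h_1 & \\
& T_t(\eta_t)\,x_{t-1}(\xi^{t-1})+W_t\,x_t(\xi^t)\ge h_t(\eta_t,\zeta_t) & \forall \xi\in\Xi,\ t=2,\dots,T.
\end{array}\tag{1}
$$

The decision $x_1$ is taken here-and-now. For $t\ge2$, the decision $x_t\in\mathbb R^{n_t}$ may depend on the history $\xi^t=(\xi_2,\dots,\xi_t)$ of the parameters $\xi_t=(\eta_t,\zeta_t)$. The maps $T_t$ and $h_t$ are affine. Each $\eta_t$ ranges over its own polytope, whereas $\zeta=(\zeta_2,\dots,\zeta_T)$ ranges over one joint polytope $Z$. The set $Z$ can express, for example, a budget of uncertainty for the whole horizon or a limit on the change in demand between periods.

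Georghiou, Tsoukalas and Wiesemann (2019) introduced RDDP and proved that it terminates finitely when the uncertainty set is stage-wise rectangular, that is, when $\zeta$ is absent. Their result extends to autoregressive right-hand sides with rectangular innovations, but they point out that rectangularity excludes intertemporal budgets. Later work on dual dynamic programming bounds the effort needed to reach a given tolerance when the data are deterministic or stage-wise independent (Lan 2022, Zhang and Sun 2020, 2022, Barros et al. 2026, Leclère 2026). Non-convex cost to-go functions over continuous states can be treated with Lipschitz cuts (Ahmed et al. 2022, Zhang and Sun 2022), again up to a positive tolerance.

For non-rectangular sets, the usual methods provide bounds. They include adaptive partitioning (Bertsimas and Dunning 2016, Postek and den Hertog 2016) and primal and dual decision rules (Daryalal et al. 2023). Exact solvability in principle is not in question: it follows from quantifier elimination for linear arithmetic (Ferrante and Rackoff 1975), and Zhen et al. (2018) apply Fourier–Motzkin elimination to multi-stage problems. These approaches build a complete projected description of the problem. We are not aware of a dual dynamic programming scheme that terminates finitely for a general polytope $Z$.

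Two facts stand in the way of such a scheme. The extreme points of $Z$ need not contain the worst case, and the cost to-go functions are not convex in the history. The second fact invalidates the convex envelopes that serve as upper bounds in RDDP. We retain these envelopes but test them. A failed test yields a hyperplane, which we call a *wall*, across which no further interpolation is allowed. Only finitely many walls can arise.

Walls are closely related to the chamber complex of a polytope projection (Billera and Sturmfels 1992). Forcier et al. (2024) iterate chamber complexes to discretize random costs exactly in stochastic programs. Generating case distinctions on demand is familiar from solvers for quantified arithmetic (Bjørner and Janota 2015).

Our results are as follows.

1. We extend the finite termination theorem of Georghiou et al. (2019) to all bounded instances of (1), with an explicit iteration bound (Theorem 2). The scheme maintains deterministic lower and upper bounds, and it does not enumerate the walls in advance.
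2. We show that a finite scenario set depending only on the uncertainty set is exact for all such instances (Corollary 2). Its doubly exponential size cannot be avoided (Theorem 3).
3. We show that the scheme visits only integer states for standard budget and ramping constraints with integer data (Proposition 3).
4. We prove that the exact threshold problem for (1) is NEXP-complete (Theorem 1). The earlier hardness results known to us reach the polynomial hierarchy or PSPACE. They concern discrete decisions (Goerigk et al. 2022, Grüne et al. 2026) or quantified linear implications (Eirinakis et al. 2014).

Section 2 states the assumptions and the nested formulation, and Section 3 develops the scheme. Section 4 relates it to scenario trees, Section 5 treats structured uncertainty sets, and Section 6 concludes. The proofs of Theorems 1 and 3 appear in the electronic companion.

**Notation.** We write $\mathbf e$ for the all-ones vector and $\operatorname{ext}P$ for the extreme points of a polytope $P$. A minimum over the empty set is $+\infty$. All computations are in exact arithmetic.

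## 2. Problem Formulation

### 2.1. Assumptions

We assume the following throughout.

**(A1) Boundedness.** The stage-$t$ constraints include $-R\mathbf e\le x_t\le R\mathbf e$ for some $R>0$.

**(A2) Uncertainty Set.** The set $\Xi$ consists of all $\xi$ with $\eta_t\in E_t$ for $t=2,\dots,T$ and $\zeta\in Z$, where $E_2,\dots,E_T$ and $Z$ are nonempty polytopes.

**(A3) State Description.** We have $\zeta\in Z$ if and only if, for $t=2,\dots,T$,
$$
\zeta_t\in Z_t(s_{t-1}):=\{\zeta_t: C_ts_{t-1}+F_t\zeta_t\le g_t\},\qquad s_t=A_ts_{t-1}+G_t\zeta_t,
$$
where $s_1$ is fixed. The set $Z_t(s)$ is nonempty and bounded for every $s$ in the set $S_{t-1}$ of reachable states.

By induction, each $S_t$ is a polytope. We denote by $n$, $k$ and $r$ the largest dimensions of $x_t$, $\xi_t$ and $s_t$, respectively. We denote by $m$ the total number of inequalities in the stage constraints of (1) and in the descriptions of all $E_t$ and $Z_t$.

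**Remark 1 (Arbitrary Polytopes).** Assumption (A3) places no restriction on $Z$. One can take $s_t=(\zeta_2,\dots,\zeta_t)$ and let $Z_t(s)$ be a slice of a projection of $Z$. To obtain a description of polynomial size, pad $\zeta_t$ with a continuation $\zeta'$ that enters neither $h_t$ nor $s_t$, and require $(s_{t-1},\zeta_t,\zeta')\in Z$. Every policy for the original problem is a policy for the padded one, and the policies that we construct in Proposition 2 ignore the padding. The optimal value is therefore unchanged.

**Remark 2 (Coupled Technology Matrices).** It matters that $T_t$ does not depend on $\zeta_t$. Consider minimizing $-x_1$ subject to
$$
x_1\in[0,2],\qquad x_2=2x_1-\zeta_2,\qquad \zeta_3x_2\le2
$$
for all $\zeta_2=\zeta_3\in[0,2]$. Since $\max_{u\in[0,2]}u(2x_1-u)=x_1^2$, the optimal value is $-\sqrt2$. No scheme that returns the value of a rational linear program can terminate with this answer. Georghiou et al. (2019, Section EC.3) use the same device for uncertain recourse matrices.

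### 2.2. Nested Problem Formulation

For a function $f$ of $(x_t,s_t)$, a state $s\in S_{t-1}$ and $\xi=(\eta,\zeta)$, define
$$
\Phi_t[f](x,s;\xi)=\inf_y\big\{q_t^\top y+f(y,A_ts+G_t\zeta):\ T_t(\eta)x+W_ty\ge h_t(\eta,\zeta)\big\},
$$
$$
\mathcal B_t[f](x,s)=\sup\big\{\Phi_t[f](x,s;\xi):\ \xi\in E_t\times Z_t(s)\big\}.
$$
Both operators are monotone in $f$. The worst-case cost to-go functions are
$$
\mathcal Q_{T+1}=0,\qquad \mathcal Q_t=\mathcal B_t[\mathcal Q_{t+1}],\quad t=T,\dots,2.\tag{2}
$$
They may take the value $+\infty$. By (A1) and (A3), they are bounded below by $-M$, where $M=R\sum_t\|q_t\|_1$.

**Lemma 1.** *Every feasible policy in (1) has a worst-case cost of at least $q_1^\top x_1+\mathcal Q_2(x_1,s_1)$.*

*Proof.* We show by backward induction that after any history $\xi^{t-1}$, the worst-case cost of stages $t,\dots,T$ is at least $\mathcal Q_t(x_{t-1}(\xi^{t-1}),s_{t-1})$. This is trivial for $t=T+1$. For $t\le T$, fix $\xi_t\in E_t\times Z_t(s_{t-1})$. By (A3), the history $\xi^t$ extends to an element of $\Xi$, so $x_t(\xi^t)$ satisfies the stage-$t$ constraints. By the induction hypothesis, the worst-case cost is at least
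$$
q_t^\top x_t+\mathcal Q_{t+1}(x_t,s_t)\ge\Phi_t[\mathcal Q_{t+1}](x_{t-1},s_{t-1};\xi_t).
$$
It remains to take the supremum over $\xi_t$. ∎

**Example 1.** Let $T=3$, let $Z$ be the triangle with vertices $(0,0)$, $(1,1)$ and $(2,0)$, and let the cost be $|x_2-\zeta_3|$. With $s_2=\zeta_2$ we obtain
$$
\mathcal Q_3(x,s)=\max\big\{|x|,\ |x-\min\{s,2-s\}|\big\},
$$
and the optimal value is $1/2$. On $\operatorname{ext}Z$, the parameter $\zeta_2$ reveals $\zeta_3$, and the optimal value drops to $0$. Moreover, $\mathcal Q_3(0,0)=\mathcal Q_3(0,2)=0$ while $\mathcal Q_3(0,1)=1$. Treating $s_2$ as an ordinary state variable of RDDP can therefore produce invalid upper bounds.

A rectangular instance is a linear program of singly exponential size over the extreme point trajectories (Georghiou et al. 2019, Section 4.1). The next theorem thus implies that, unless EXP = NEXP, no polynomial-time reformulation turns (1) into a rectangular instance with the same optimal value.

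**Theorem 1.** *For rational instances satisfying (A1) and (A2), with $Z$ given by inequalities, it is NEXP-complete to decide whether the optimal value of (1) is at least a given rational number. Hardness holds even if $\eta$ is absent, the recourse is relatively complete, $n=1$, and $k$ and $r$ are bounded by absolute constants.*

*Proof.* See Section EC.2. ∎

## 3. Robust Dual Dynamic Programming with Walls

We maintain a lower bound $\underline{\mathcal Q}_t$ and an upper bound $\overline{\mathcal Q}_t$ on each $\mathcal Q_t$. Both bounds are identically zero for $t=T+1$.

**Lower bounds.** Each state $s\in S_{t-1}$ has a finite set $L_t(s)$ of *cuts* $a^\top x+\alpha\theta\ge b$ with $\alpha\in\{0,1\}$. The value $\underline{\mathcal Q}_t(x,s)$ is the least $\theta$ such that $(x,\theta)$ satisfies these cuts. Initially, $L_t(s)$ consists of the cut $\theta\ge-M$, or $\theta\ge0$ if $t=T+1$. Only the visited states need to be stored.

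The *lower bound problem* $\Phi_t[\underline{\mathcal Q}_{t+1}](x,s;\xi)$ is the linear program
$$
\min_{y,\theta'}\Big\{q_t^\top y+\theta':\ W_ty\ge h_t(\xi)-T_t(\eta)x,\ \ a_j^\top y+\alpha_j\theta'\ge b_j\ \ \forall j\in L_{t+1}(A_ts+G_t\zeta)\Big\}.\tag{3}
$$
If it is feasible, it has a basic optimal solution by (A1). Any multipliers $(\pi,\mu)\ge0$ and $\alpha\in\{0,1\}$ with
$$
W_t^\top\pi+\sum_j\mu_ja_j=\alpha q_t,\qquad \sum_j\mu_j\alpha_j=\alpha\tag{4}
$$
define the cut
$$
\pi^\top T_t(\eta)\,x+\alpha\theta\ \ge\ \pi^\top h_t(\xi)+\sum_j\mu_jb_j.\tag{5}
$$
If (3) is feasible, we take $\alpha=1$ and a basic optimal dual solution. Otherwise we take $\alpha=0$ and an extreme Farkas certificate whose entries sum to one. In both cases at most $n+2$ multipliers are positive, and their support determines them. Adding (5) to $L_t(s)$ makes $\underline{\mathcal Q}_t(x,s)$ at least as large as the optimal value of (3).

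**Upper bounds.** The function $\overline{\mathcal Q}_t$ is specified by a finite set $P_t$ of *points* $(x^i,s^i,v^i)$ with $s^i\in S_{t-1}$ and a finite set $H_t$ of affine functions of $s$, the *walls*. A wall $\ell$ *separates* $s$ and $s'$ if $\ell(s)\ell(s')<0$. We set
$$
\overline{\mathcal Q}_t(x,s)=\min\left\{\sum_i\lambda_iv^i:\ \begin{array}{l}\sum_i\lambda_i(x^i,s^i)=(x,s),\ \ \lambda\ge0,\ \ \mathbf e^\top\lambda=1,\\ \text{no wall separates two states }s^i\text{ with }\lambda_i>0\end{array}\right\}.\tag{6}
$$
Without walls, this is the usual inner approximation (Philpott et al. 2013, Georghiou et al. 2019). We put $H_{T+1}=\emptyset$.

A *cell* of $H_t$ is a set $\{s:\sigma_\ell\,\ell(s)\ge0\ \forall\ell\in H_t\}$ with signs $\sigma_\ell\in\{-1,1\}$. For a cell $K$ of $H_{t+1}$, let
$$
Z_t(s;K)=\{\zeta\in Z_t(s):A_ts+G_t\zeta\in K\}.
$$
We call $(\eta,\zeta)$ a *test realization* at $s$ if $\eta\in\operatorname{ext}E_t$ and $\zeta\in\operatorname{ext}Z_t(s;K)$ for some cell $K$.

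**Lemma 2 (Cell-Wise Convexity).**

*(a) If $s$ lies in the cell $K$ of $H_t$, then the wall condition in (6) is equivalent to $s^i\in K$ whenever $\lambda_i>0$. Hence (6) is a linear program, and $\overline{\mathcal Q}_t$ is convex on $\mathbb R^{n_{t-1}}\times K$.*

*(b) Let $K$ be a cell of $H_{t+1}$. On the set where $A_ts+G_t\zeta\in K$, the function $\Phi_t[\overline{\mathcal Q}_{t+1}](x,s;\eta,\zeta)$ is convex in $(x,s,\zeta)$ for fixed $\eta$, and convex in $(\eta,\zeta)$ for fixed $(x,s)$.*

*(c) The supremum $\mathcal B_t[\overline{\mathcal Q}_{t+1}](x,s)$ is attained at a test realization, even if it is infinite.*

*Proof.* (a) No wall separates two states in $K$. Conversely, let $\lambda$ be feasible in (6), and suppose that $\sigma_\ell\ell(s^i)<0$ for some $i$ with $\lambda_i>0$. Then $\sigma_\ell\ell(s^j)\le0$ for all $j$ with $\lambda_j>0$. This gives $\sigma_\ell\ell(s)<0$, which contradicts $s\in K$.

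(b) In both cases the constraints defining $\Phi_t$ are affine in $y$ and the remaining variables jointly, and the objective is convex by (a). Partial minimization preserves convexity.

(c) The finitely many polytopes $E_t\times Z_t(s;K)$ cover $E_t\times Z_t(s)$. On each nonempty one, the function is convex by (b) and is therefore maximized at a vertex. ∎

### 3.1. The Scheme

1. **Initialization:** Initialize the cuts as above, and set $P_t=H_t=\emptyset$ for $t=2,\dots,T$.

2. **Stage-1 Problem:** Minimize $q_1^\top x_1+\underline{\mathcal Q}_2(x_1,s_1)$ subject to $W_1x_1\ge h_1$. If this linear program is infeasible, stop and declare (1) infeasible. Otherwise take $\underline x_1$ from a basic optimal solution. If $\underline{\mathcal Q}_2(\underline x_1,s_1)=\overline{\mathcal Q}_2(\underline x_1,s_1)$, stop and return $\underline x_1$ together with the upper bounds.

3. **Forward Pass:** Set $\tau=T$. For $t=2,\dots,T$, choose a test realization $\xi_t$ that attains $\mathcal B_t[\overline{\mathcal Q}_{t+1}](\underline x_{t-1},s_{t-1})$, set $s_t=A_ts_{t-1}+G_t\zeta_t$, and solve (3) at $(\underline x_{t-1},s_{t-1};\xi_t)$. If (3) is infeasible, set $\tau=t$ and go to Step 4. Otherwise take $\underline x_t$ from a basic optimal solution.

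4. **Backward Pass:** For $t=\tau,\dots,2$, do the following.

   (a) Solve (3) at $(\underline x_{t-1},s_{t-1};\xi_t)$. If its value exceeds $\underline{\mathcal Q}_t(\underline x_{t-1},s_{t-1})$, add the cut (5) to $L_t(s_{t-1})$.

   (b) Compute $v=\mathcal B_t[\overline{\mathcal Q}_{t+1}](\underline x_{t-1},s_{t-1})$. If $v<\overline{\mathcal Q}_t(\underline x_{t-1},s_{t-1})$, add $(\underline x_{t-1},s_{t-1},v)$ to $P_t$.

   (c) While $\mathcal B_t[\overline{\mathcal Q}_{t+1}](x,s)>\overline{\mathcal Q}_t(x,s)$ for some $(x,s)$, add the wall from Lemma 3 below to $H_t$ and empty $P_2,\dots,P_{t-1}$.

   Then return to Step 2.

An *iteration* starts with each execution of Step 2. If $\zeta$ is absent, there is a single state and Step 4(c) is never triggered. We then recover RDDP up to minor details: we start from a finite lower bound, take the cuts at the forward realizations, and obtain feasibility cuts from Farkas certificates.

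At all times, the stored points satisfy
$$
v^i\ \ge\ \mathcal B_t[\overline{\mathcal Q}_{t+1}](x^i,s^i)\qquad\forall (x^i,s^i,v^i)\in P_t.\tag{7}
$$
Indeed, (7) holds with equality when a point is added. The function $\overline{\mathcal Q}_{t+1}$ can increase only when a wall is added in stage $t+1$ or later, and in that case $P_t$ is emptied.

### 3.2. Solution of the Subproblems and Generation of Walls

By Lemma 2(c), the maximizations in Steps 3 and 4(b) require one linear program per test realization. The test in Step 4(c) is of the same kind. Fix cells $K'$ of $H_t$ and $K$ of $H_{t+1}$, as well as $\eta\in\operatorname{ext}E_t$, and maximize
$$
\Phi_t[\overline{\mathcal Q}_{t+1}]\Big(\sum_i\lambda_ix^i,\sum_i\lambda_is^i;\ \eta,\zeta\Big)-\sum_i\lambda_iv^i
$$
over all convex weights $\lambda$ on the points with $s^i\in K'$ and all $\zeta\in Z_t(\sum_i\lambda_is^i;K)$. By Lemma 2(b), this is the maximization of a convex function over a polytope, so it suffices to inspect the vertices. A violation exists if and only if one of these finitely many maxima is positive.

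We now turn a violation into a wall. The set $Z_t(s;K)$ is described by inequalities $\rho(s,\zeta)\ge0$. We call the affine functions $\rho$ the *rows*. They are the components of $g_t-C_ts-F_t\zeta$ and the functions $\sigma_\ell\,\ell(A_ts+G_t\zeta)$ for $\ell\in H_{t+1}$.

A *basis* is a set of $\dim\zeta_t$ rows whose $\zeta$-coefficients are linearly independent. It defines a unique affine map $\hat\zeta$ such that the basis rows vanish at $(s,\hat\zeta(s))$ for all $s$.

**Lemma 3 (Wall Generation).** *Suppose that (7) holds and that $\mathcal B_t[\overline{\mathcal Q}_{t+1}](x,s)>\overline{\mathcal Q}_t(x,s)$. Let $\lambda$ solve (6). Let $(\eta,\zeta)$ be a maximizing test realization with $\zeta\in\operatorname{ext}Z_t(s;K)$, and choose a basis with $\hat\zeta(s)=\zeta$. Then for some row $\rho$, the affine function*
$$
\ell(\cdot)=\rho(\cdot,\hat\zeta(\cdot))\tag{8}
$$
*separates two stored states that no wall in $H_t$ separates.*

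*Proof.* Let $I=\{i:\lambda_i>0\}$. Suppose that $\hat\zeta(s^i)\in Z_t(s^i;K)$ for all $i\in I$. Since $\hat\zeta$ is affine, we have $(x,s,\zeta)=\sum_{i\in I}\lambda_i(x^i,s^i,\hat\zeta(s^i))$. Lemma 2(b) and (7) then give
$$
\mathcal B_t[\overline{\mathcal Q}_{t+1}](x,s)\le\sum_{i\in I}\lambda_i\,\Phi_t[\overline{\mathcal Q}_{t+1}]\big(x^i,s^i;\eta,\hat\zeta(s^i)\big)\le\sum_{i\in I}\lambda_iv^i=\overline{\mathcal Q}_t(x,s),
$$
contrary to the assumption.

Hence there are a row $\rho$ and an index $i\in I$ with $\ell(s^i)<0$. On the other hand,
$$
\sum_{j\in I}\lambda_j\ell(s^j)=\ell(s)=\rho(s,\zeta)\ge0,
$$
so $\ell(s^j)>0$ for some $j\in I$. Thus $\ell$ separates $s^i$ and $s^j$. No wall in $H_t$ does so, because $\lambda$ is feasible in (6). ∎

The set $P_t$ is finite and does not change during Step 4(c), so that loop ends after finitely many walls. In Example 1, the points $(0,0,0)$ and $(0,2,0)$ cause a violation at $(x,s)=(0,1)$. The basis $\{s-\zeta\}$ and the row $2-s-\zeta$ produce the wall $2-2s$.

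### 3.3. Finite Convergence Guarantee

We first establish that the scheme is correct and then count the objects that it can generate.

**Proposition 1 (Bounding Property).** *At the start of every iteration, and for $t=2,\dots,T$, we have on $\mathbb R^{n_{t-1}}\times S_{t-1}$ that*
$$
\underline{\mathcal Q}_t\ \le\ \mathcal Q_t\ \le\ \mathcal B_t[\overline{\mathcal Q}_{t+1}]\ \le\ \overline{\mathcal Q}_t.
$$

*Proof.* The initial cuts are valid. Suppose that all present cuts are valid, and consider a new cut (5) at the state $s$. Let $\mathcal Q_t(x,s)\le\theta<\infty$. Then (3) has a feasible solution $(y,\theta')$ at $(x,s;\xi)$ with $q_t^\top y+\theta'\le\theta$. Aggregating its constraints with the multipliers (4) gives
$$
\alpha\theta\ \ge\ \alpha(q_t^\top y+\theta')\ \ge\ \pi^\top\big(h_t(\xi)-T_t(\eta)x\big)+\sum_j\mu_jb_j.
$$
Thus $(x,\theta)$ satisfies (5), which proves the first inequality.

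The last inequality holds initially, since $\overline{\mathcal Q}_t=+\infty$. For $t\le\tau$, Step 4(c) enforces it, and the remainder of the backward pass changes neither $\overline{\mathcal Q}_t$ nor $\overline{\mathcal Q}_{t+1}$. For $t>\tau$, neither function changes during the iteration. The middle inequality now follows by backward induction from (2) and the monotonicity of $\mathcal B_t$. ∎

**Proposition 2 (Feasible Solutions).** *Consider the bounds at the start of an iteration. Let $W_1x_1\ge h_1$ and $\overline{\mathcal Q}_2(x_1,s_1)<\infty$. Choosing $x_t$ as a minimizer in $\Phi_t[\overline{\mathcal Q}_{t+1}](x_{t-1},s_{t-1};\xi_t)$ for $t=2,\dots,T$ defines a feasible policy with worst-case cost at most $q_1^\top x_1+\overline{\mathcal Q}_2(x_1,s_1)$.*

*Proof.* Fix $\xi\in\Xi$, and suppose that $\overline{\mathcal Q}_t(x_{t-1},s_{t-1})$ is finite. By Proposition 1, the linear program defining $x_t$ is feasible, and its solution satisfies
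$$
q_t^\top x_t+\overline{\mathcal Q}_{t+1}(x_t,s_t)\le\mathcal B_t[\overline{\mathcal Q}_{t+1}](x_{t-1},s_{t-1})\le\overline{\mathcal Q}_t(x_{t-1},s_{t-1}).
$$
By induction, all decisions are well defined. Summing over $t$ gives the cost bound. ∎

A new wall can raise the current upper bound. The best policy found so far remains feasible and can be kept as an incumbent.

**Corollary 1 (Correctness).** *If the scheme stops, then it either correctly declares (1) infeasible, or the policy of Proposition 2 with $x_1=\underline x_1$ is optimal. In both cases, the optimal value of (1) equals $\min\{q_1^\top x_1+\mathcal Q_2(x_1,s_1):W_1x_1\ge h_1\}$.*

*Proof.* By Proposition 1 and Lemma 1, the value of the stage-1 problem is at most the stated minimum, which is at most the optimal value of (1). If the stage-1 problem is infeasible, all three values are $+\infty$. Otherwise, the stopping test and Proposition 2 show that the policy attains the first value. ∎

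To count the generated objects, we define supersets that do not depend on the run. Let $H^\star_{T+1}=\emptyset$. For $t=T,\dots,2$, form the rows of stage $t$ from $Z_t$ and all functions in $H^\star_{t+1}$. Let $H^\star_t$ consist of all functions (8), over all bases and rows, together with their negatives.

A *test history* is a history in which every $\eta_t$ is an extreme point of $E_t$ and every $\zeta_t\in Z_t(s_{t-1})$ equals $\hat\zeta(s_{t-1})$ for some basis of these rows. By induction, $H_t\subseteq H_t^\star$ throughout the run. Hence Steps 3, 4(a) and 4(b) use test histories only.

**Lemma 4 (Number of Objects).** *Let $\Delta=n+k+r+5$. The total number of distinct walls, test histories, cuts with their states, decisions $\underline x_t$ and points that the scheme can generate is at most $N=(m+3)^{\Delta^{5T}}$.*

*Proof.* We start from $m+3$ objects: the $m$ inequalities, the two initial cuts and the state $s_1$. We then add at most $5T$ classes of objects, one for each family and stage, in the following order.

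(i) *Walls, for $t=T,\dots,2$.* An element of $H^\star_t$ is determined by at most $k+1$ rows and a sign. Each row is an inequality of $Z_t$ or comes from $H^\star_{t+1}$.

(ii) *Test histories, for $t=2,\dots,T$.* A test history $\xi^t$ is determined by $\xi^{t-1}$ (or $s_1$) and at most $k$ rows or inequalities of $E_t$.

(iii) *Cuts, for $t=T,\dots,2$.* A cut and its state are determined by a test history $\xi^t$, the bit $\alpha$, and the at most $n+2$ constraints of (3) with positive multipliers. Each of these constraints is an inequality of (1) or a cut of stage $t+1$.

(iv) *Decisions, for $t=1,\dots,T$.* A decision $\underline x_t$ is determined by $\underline x_{t-1}$, a test history $\xi^t$ and $n_t+1$ binding constraints of (3). For $t=1$, the binding constraints of the stage-1 problem suffice.

(v) *Points, for $t=T,\dots,2$.* The value $v$ of a stored point is finite. By Lemma 2(c), it equals $\Phi_t[\overline{\mathcal Q}_{t+1}](\underline x_{t-1},s_{t-1};\xi_t)$ for some test history $\xi^t$. If $t<T$, Carathéodory's theorem shows that some optimal solution of this linear program uses at most $n+r+2$ points of $P_{t+1}$. Dropping all other points leaves the value unchanged. The new point is thus determined by $\underline x_{t-1}$, $\xi^t$ and these points.

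Every object is determined by one bit and a tuple of at most $\Delta-1$ earlier objects. We pad shorter tuples by repetition. If $N'\ge3$ objects precede a class, then adding this class leaves at most $N'+2(N')^{\Delta-1}\le(N')^\Delta$ objects. Applying this estimate at most $5T$ times proves the claim. ∎

**Theorem 2 (Finite Termination).** *Under (A1)–(A3), the scheme stops after at most*
$$
(m+3)^{3(n+k+r+5)^{5T}}
$$
*iterations, each of which solves finitely many linear programs. It returns an optimal policy for (1) or correctly declares (1) infeasible.*

*Proof.* We claim that every iteration that does not stop in Step 2 adds a cut or a point.

Suppose first that (3) is infeasible in stage $\tau$ of the forward pass. The value $\underline{\mathcal Q}_\tau(\underline x_{\tau-1},s_{\tau-1})$ is finite, since $\underline x_{\tau-1}$ solves the preceding lower bound problem. Step 4(a) therefore adds a cut.

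Suppose now that all lower bound problems in the forward pass are feasible, and that no cut and no point is added. By Proposition 1, no wall is added either, so all bounds remain unchanged. We show by backward induction that $\underline{\mathcal Q}_t(\underline x_{t-1},s_{t-1})\ge\overline{\mathcal Q}_t(\underline x_{t-1},s_{t-1})$. This holds for $t=T+1$. For $t\le T$ we have
$$
\begin{aligned}
\underline{\mathcal Q}_t(\underline x_{t-1},s_{t-1})
&\ge q_t^\top\underline x_t+\underline{\mathcal Q}_{t+1}(\underline x_t,s_t)
&&\text{(no cut is added)}\\
&\ge q_t^\top\underline x_t+\overline{\mathcal Q}_{t+1}(\underline x_t,s_t)
&&\text{(induction hypothesis)}\\
&\ge\Phi_t[\overline{\mathcal Q}_{t+1}](\underline x_{t-1},s_{t-1};\xi_t)
&&\text{($\underline x_t$ is feasible)}\\
&=\mathcal B_t[\overline{\mathcal Q}_{t+1}](\underline x_{t-1},s_{t-1})
&&\text{(choice of $\xi_t$)}\\
&\ge\overline{\mathcal Q}_t(\underline x_{t-1},s_{t-1})
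&&\text{(no point is added).}
\end{aligned}
$$
For $t=2$, this inequality and Proposition 1 show that the scheme would have stopped in Step 2. The claim follows.

Cuts and walls are never removed, and each added cut or wall is new. By Lemma 4, at most $N$ of each are added. Points are removed only when a wall is added. The walls thus divide the run into at most $N+1$ phases, and each phase adds at most $N$ points. The number of iterations is at most
$$
N+(N+1)N+1=(N+1)^2\le N^3.
$$
Section 3.2 shows that each iteration solves finitely many linear programs, and Corollary 1 gives the remaining assertion. ∎

## 4. Comparison with Scenario Tree Methods

For rectangular sets, one can replace $\Xi$ with $\operatorname{ext}\Xi$ and apply nested Benders' decomposition to the resulting tree. Example 1 shows that this fails in general. The test histories are the appropriate substitute.

Call a finite set $\hat\Xi\subseteq\Xi$ *universal* if replacing $\Xi$ with $\hat\Xi$ preserves the optimal value of (1), finite or not, for all $q_t$, $T_t$, $W_t$ and $h_t$ satisfying (A1).

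**Corollary 2 (Universal Scenario Set).** *The set $\hat\Xi$ of test histories $\xi^T$ is universal. It has at most $(m_\Xi+3)^{(k+2)^{2T}}$ elements, where $m_\Xi$ counts the inequalities of all $E_t$ and $Z_t$.*

*Proof.* The classes (i) and (ii) in the proof of Lemma 4 involve only the description of $\Xi$, and each of their objects is determined by at most $k+1$ earlier ones and a bit. The same counting argument gives the size bound.

The realizations that extend a test history to a longer one depend only on its state, and at least one exists. Define $\hat{\mathcal Q}_t$ as in (2), with the supremum restricted to these realizations. The proof of Lemma 1 applies to $\hat\Xi$ and $\hat{\mathcal Q}_t$. Every cut is derived from such a realization, so the proof of Proposition 1 shows that all cuts are valid for $\hat{\mathcal Q}_t$.

The optimal value over $\hat\Xi$ is therefore at least the final value of the stage-1 problem, which equals the optimal value over $\Xi$ by Theorem 2. The reverse inequality follows from $\hat\Xi\subseteq\Xi$. ∎

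For fixed $k$ and $m_\Xi=O(T)$, the size bound is $2^{2^{O(T)}}$. It is tight up to the constant in the top exponent.

**Theorem 3.** *For every $\nu\ge1$, there is an uncertainty set with $T=2\nu+3$, no parameters $\eta_t$, $m_\Xi=O(\nu)$, $k\le5$ and $r\le6$ for which every universal scenario set has at least $2^{2^\nu}$ elements.*

*Proof.* See Section EC.3. ∎

This uncertainty set has only $2^{O(\nu)}$ extreme points. A method that fixes an exact scenario tree before seeing the costs and constraints can thus need vastly more scenarios than there are extreme points. Our scheme adds a wall only when an interpolation fails on the instance at hand.

## 5. Budget and Ramping Constraints

For two common kinds of intertemporal constraints, few walls and states can occur.

**Proposition 3 (Integer States).**

*(a) Let*
$$
Z=\Big\{\zeta\ge0:\ F_t\zeta_t\le g_t\ \ \forall t,\ \ \sum_ta_t^\top\zeta_t\le\Gamma\Big\},
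$$
*where each $F_t$ is totally unimodular, each set $\{\zeta_t\ge0:F_t\zeta_t\le g_t\}$ is bounded, and $g_t$, $a_t$ and $\Gamma$ are nonnegative and integer. Use the states $s_1=0$ and $s_t=s_{t-1}+a_t^\top\zeta_t$, with the constraint $s_t\le\Gamma$ in every stage. Then the scheme visits only states in $\{0,\dots,\Gamma\}$ and generates at most $\Gamma$ walls per stage.*

*(b) Suppose in (A3) that $s_1$ is integer and that $s_t$ is a subvector of $(s_{t-1},\zeta_t)$. Suppose also that each inequality of $Z_t$ bounds a component of $(s_{t-1},\zeta_t)$, or the difference of two components, by an integer. Then every wall is an inequality of the same kind, and all visited states are integer.*

*Proof.* (a) We show by backward induction that every wall is a nonzero multiple of $s-c$ with $c$ integer. If this holds for $H_{t+1}$, then all rows that involve $s$ are multiples of $s+a_t^\top\zeta-c$ with $c$ integer. Call them *coupling rows*. The other rows form a totally unimodular system with integer right-hand sides.

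A wall (8) is not constant, so it has a unique zero $s^\star$. The basis rows and the row $\rho$ then have the unique common zero $(s^\star,\hat\zeta(s^\star))$, and they are linearly independent in $(s,\zeta)$. Since the coupling rows are parallel, exactly one of these rows is a coupling row. The others force $\hat\zeta(s^\star)$ to be integer, and hence $s^\star=c-a_t^\top\hat\zeta(s^\star)$ is integer.

Each wall separates two states in $[0,\Gamma]$, and by Lemma 3 no two walls have the same zero. This proves the bound on the walls.

Now let $s_{t-1}$ be integer and let $\xi_t$ be a test realization. If its basis contains a coupling row, then $s_t=c$. Otherwise $\zeta_t$ is integer. In both cases $s_t$ is integer.

(b) Assume inductively that all rows of stage $t$ have the stated form. Regard them as edges of a graph whose nodes are the components of $\zeta$ and one root, which represents zero and all components of $s$. A basis is a spanning tree of this graph. Following the paths to the root shows that each component of $\hat\zeta(s)$ equals $c$ or $s_i+c$ with $c$ integer. Hence (8) has the stated form, and $\hat\zeta$ maps integer states to integer vectors. ∎

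Part (a) covers the budget sets of Bertsimas and Sim (2004) with an integer budget for the whole horizon, with or without additional integer budgets for each stage. One splits each deviation into its positive and negative part, after which the stage-wise constraints are laminar and hence totally unimodular. The split does not affect the optimal value, since it can be computed from the current observation. The scheme then needs at most $\Gamma+1$ lower cost to-go functions per stage. Part (b) covers integer boxes combined with ramping limits $\|\zeta_t-\zeta_{t-1}\|_\infty\le\delta$ for integer $\delta$.

## 6. Conclusions

Finite termination of RDDP does not depend on the rectangularity of the right-hand side uncertainty. It suffices to verify the upper bounds and to separate those histories between which interpolation fails. Remark 2 shows that the same extension is impossible in rational arithmetic for the technology matrices.

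Our results are theoretical, and we have not tested the scheme numerically. We have not shown that the iteration bound of Theorem 2 is attained, and Theorem 1 concerns exact values only. The complexity of approximating (1), as well as the sharing of cuts between different states, remain to be studied.

# Electronic Companion

## EC.1. A Prediction Game

Both lower bounds use one construction. It adapts the midpoint recursion of Savitch (1970). A similar sharing of subformulas underlies the lower bound of Fischer and Rabin (1974) for real addition. In our setting, the decision maker cannot choose which subclaim is checked, so we use a prediction cost that forces the adversary to keep both subclaims true.

Let $\mathcal R$ be the union of $J\ge2$ polytopes
$$
\mathcal R_j=\{(u,v)\in[0,1]^{2d}:U_j(u,v)\le b_j\}.
$$
A *path of length $p$* from $u$ to $v$ is a sequence $u=u^0,\dots,u^p=v$ whose consecutive pairs lie in $\mathcal R$. Choose $\kappa\ge0$ such that $U_j(u,v)\le b_j+(\kappa/2)\mathbf e$ on $[0,1]^{2d}$ for all $j$.

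The game starts from a pair $(u,v)\in[0,1]^{2d}$ and has $\nu$ rounds of two stages each:

1. A midpoint $w\in[0,1]^d$ is revealed. The decision maker then chooses a prediction $x\in[0,1]$.
2. A triple $(\beta,u',v')\in[0,1]^{1+2d}$ is revealed, subject to
$$
\|(u',v')-(u,w)\|_\infty\le\beta,\qquad\|(u',v')-(w,v)\|_\infty\le1-\beta.
$$
The decision maker pays $|x-\beta|$, and $(u',v')$ replaces $(u,v)$.

In a final stage, a vector $\omega\in\mathbb R^J_+$ is revealed, subject to $\mathbf e^\top\omega=1$ and $U_j(u,v)\le b_j+\kappa(1-\omega_j)\mathbf e$ for all $j$. The decision maker pays $\max_j\omega_j$.

We model each payment by an epigraph variable in $[0,1]$ and add a trivial first stage. This gives an instance of (1) with $T=2\nu+2$, $n=1$ and relatively complete recourse. Its states are $(u,v)$ and $(u,v,w)$. Assumption (A3) holds, since $(u',v')=(1-\beta)(u,w)+\beta(w,v)$ and $\omega=\mathbf e/J$ are always admissible.

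Let $V_i(u,v)$ be the worst-case cost to-go when $i$ rounds remain. By Corollary 1 and Theorem 2, the optimal value of the instance is $V_\nu(u,v)$.

**Lemma EC.1.** *The function $V_i$ is upper semicontinuous and satisfies $V_i(u,v)\le1+i/2$. Equality holds if and only if there is a path of length $2^i$ from $u$ to $v$.*

*Proof.* Upper semicontinuity is preserved by pointwise infima, and by maximization over a nonempty set that depends on the argument and has a compact graph. It therefore holds for all functions below, and all suprema are attained.

We have $V_0\le1$, with equality if and only if some unit vector $\omega$ is admissible. This is the case if and only if $(u,v)\in\mathcal R$.

For $i\ge1$, let $c=1+(i-1)/2$ and write $V_i(u,v)=\max_w\psi(w)$, where
$$
\psi(w)=\inf_{x\in[0,1]}\ \max_{(\beta,u',v')}\ \big\{|x-\beta|+V_{i-1}(u',v')\big\}.
$$
The choice $x=1/2$ shows that $\psi(w)\le c+1/2$.

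Suppose that $V_{i-1}(u,w)=V_{i-1}(w,v)=c$. The choices $\beta=0$ and $\beta=1$ then give $\psi(w)\ge c+\min_x\max\{x,1-x\}=c+1/2$.

Suppose instead that $V_{i-1}(w,v)<c$. The case $V_{i-1}(u,w)<c$ is symmetric. By upper semicontinuity, there is $\delta\in(0,1/4]$ such that $V_{i-1}\le c-2\delta$ within distance $2\delta$ of $(w,v)$ in the maximum norm. Take $x=1/2-\delta$.

- If $\beta\ge1-2\delta$, then $(u',v')$ lies within distance $2\delta$ of $(w,v)$, and the cost is at most $(1/2+\delta)+(c-2\delta)$.
- If $\beta\le1-2\delta$, then $|x-\beta|\le1/2-\delta$, and the cost is at most $(1/2-\delta)+c$.

In both cases the cost is at most $c+1/2-\delta$, so $\psi(w)<c+1/2$.

Hence $V_i(u,v)=c+1/2$ if and only if $V_{i-1}(u,w)=V_{i-1}(w,v)=c$ for some $w$. The claim follows by induction. ∎

## EC.2. Proof of Theorem 1

**Hardness.** Fix an NEXP-complete language. It is accepted in exponential time by a nondeterministic machine with two binary stacks, which hold the tape to the left and to the right of the head. We may assume that an accepting computation empties both stacks and then idles in a unique accepting state. An input is thus in the language if and only if the accepting configuration can be reached in exactly $2^\nu$ steps, where $\nu$ is a suitable polynomial in the input length.

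Following Siegelmann and Sontag (1995), encode a stack with symbols $b_1b_2\dots$, read from the top, by
$$
y=\sum_i(2b_i+1)4^{-i}.
$$
The stack is empty if $y=0$. It has top symbol $0$ if $y\in[1/4,1/2]$ and top symbol $1$ if $y\in[3/4,1]$. Pushing $b$ maps $y$ to $(y+2b+1)/4$, and popping $b$ is the inverse map.

Encoding the control states by distinct rationals in $[0,1]$ turns each configuration into a point of $[0,1]^3$. Each instruction becomes a rational polytope $\mathcal R_j\subseteq[0,1]^6$. The $\mathcal R$-successors of the code of a configuration are exactly the codes of its successor configurations.

Let $u$ and $v$ be the codes of the initial and the accepting configuration. The game of Section EC.1 can be written down in polynomial time. By Lemma EC.1, its optimal value is at least $1+\nu/2$ if and only if the input is accepted. Since the machine is fixed, $k$ and $r$ are bounded by absolute constants.

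**Membership.** Let $L$ be the input length, and use the padded description of Remark 1, whose size is polynomial in $L$. Suppose that the optimal value is at least the threshold, possibly because (1) is infeasible. By Theorem 2, the scheme ends with a stage-1 problem whose value is at least the threshold. A basic dual solution or an extreme Farkas certificate shows that at most $n+2$ cuts suffice for this bound.

Each non-initial cut arises through (4) and (5) from one realization and at most $n+2$ cuts of the next stage. Unfolding this recursion gives a derivation tree with at most $T(n+2)^T$ nodes. Each node records a state, a realization and the multipliers.

Every object in the classes (i)–(iii) of Lemma 4 is obtained from polynomially many predecessors by solving a linear system of polynomial size and evaluating polynomials of bounded degree. By Cramer's rule, each class increases the binary length by at most a factor that is polynomial in $L$. All numbers in the tree therefore have length $L^{O(T)}$, which is at most exponential in a polynomial of $L$.

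A nondeterministic machine guesses this tree. It checks that all realizations are admissible, that the states are consistent, and that the multipliers are nonnegative and satisfy (4). It then solves the stage-1 problem with the derived cuts and compares the value with the threshold. All of this takes exponential time. Any tree that passes the checks yields valid cuts by the proof of Proposition 1, and hence a valid lower bound by Lemma 1. ∎

## EC.3. Proof of Theorem 3

Take $d=J=2$. For $b\in\{0,1\}$, let $\mathcal R_b$ be the graph of the following map from $[0,1]^2$ into itself:
$$
(y,z)\mapsto\Big(\frac{y+b}2,\ \frac{z+2by+b}4\Big).
$$
Both maps preserve the parabola $z=y^2$. The endpoints of the paths of length $2^\nu$ from the origin therefore form the set
$$
\Pi=\big\{(y,y^2):\ y=j\,2^{-2^\nu},\ j=0,\dots,2^{2^\nu}-1\big\}.
$$
Consider the game of Section EC.1 with $u=0$, preceded by one stage that reveals the initial endpoint $v=(y,z)\in[0,1]^2$. This defines an uncertainty set with the stated dimensions.

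Let $\hat\Xi$ be universal, and suppose that some $(\gamma,\gamma^2)\in\Pi$ is not the initial endpoint of any scenario in $\hat\Xi$. Charge the additional cost $\varepsilon(2\gamma y-z)$ in the new stage through an epigraph variable, where $\varepsilon>0$.

By Lemmas 1 and EC.1, the optimal value over $\Xi$ is at least $1+\nu/2+\varepsilon\gamma^2$. The optimal value over $\hat\Xi$ is at most the largest of the finitely many numbers
$$
V_\nu(0,v)+\varepsilon(2\gamma y-z),
$$
where $v=(y,z)$ ranges over the initial endpoints that occur in $\hat\Xi$.

If $v\in\Pi$, then $2\gamma y-z=\gamma^2-(y-\gamma)^2<\gamma^2$. If $v\notin\Pi$, then $V_\nu(0,v)<1+\nu/2$ by Lemma EC.1. For sufficiently small $\varepsilon$, all of these numbers are thus smaller than $1+\nu/2+\varepsilon\gamma^2$, which contradicts universality.

Every element of $\Pi$ therefore occurs as an initial endpoint in $\hat\Xi$, and $|\hat\Xi|\ge2^{2^\nu}$. ∎
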